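\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Eventual concavity of entropy in the central limit theorem for discrete and continuous random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be a sum of $n$ independent and identically distributed (IID) random vectors in $\Rd$. For summands with a density, the entropy of $S_n$ minus $\frac d2\log n$ is known to increase with $n$. Sharma, Das and Muthukrishnan obtained this for large $n$ for lattice variables with finite moments. We prove a second order version that needs no density, lattice structure or higher moments. For every non-Gaussian law attracted to a nondegenerate Gaussian, and all large $n$, the conditional mutual information of two summands given $S_n$ exceeds its Gaussian value. It is enough that $S_n$ be within a distance $\varepsilon$ of a Gaussian, where $\varepsilon$ depends only on $d$ and on a lower bound for the distance of one summand from the Gaussians. Hence, under finite covariance, the relative entropy in the central limit theorem is eventually convex in $n$ if it is ever finite. For discrete summands with finite entropy and finite nonsingular covariance, $H(S_n)-\frac d2\log n$ is eventually concave and increasing, and the Entropy Power Inequality (EPI) holds with no error term for any two sufficiently long sums.
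\end{abstract}

\section{Introduction}

The EPI of Shannon and Stam \cite{shannon,stam} states that
\begin{equation}
\e^{2h(X+Y)/d}\geq \e^{2h(X)/d}+\e^{2h(Y)/d}
\end{equation}
for independent random vectors in $\Rd$ with densities, where $h$ is the differential entropy. Let $S_n=X_1+\cdots+X_n$ be a sum of IID copies of $X$. Artstein, Ball, Barthe and Naor \cite{abbn} proved the refinement
\begin{equation}
\label{mono}
h(S_{n+1})-h(S_n)-\frac d2\log\frac{n+1}{n}\geq0,
\end{equation}
so the convergence in Barron's entropic central limit theorem \cite{barron} is monotone. Other proofs are in Refs.~\cite{tulino,mb,courtade}.

For the discrete entropy $H$, inequality \eqref{mono} can fail. Harremo\"es and Vignat \cite{hv} proved it for the Binomial distribution $B(n,1/2)$. Sharma, Das and Muthukrishnan \cite{sdm} proved it for $B(n,p)$ when $n\geq4.44\,\omega(p)+7$, where $\omega(p)=(2p-1)^2/[p(1-p)]$. Using Knessl's expansion \cite{knessl}, they also obtained it for large $n$ for lattice variables with finite moments. Tao \cite{tao} conjectured a version with an error that vanishes as $H(X)\to\infty$. This was proved for log-concave laws in Ref.~\cite{gav} and has since been settled in general; see the account in Ref.~\cite{egk}.

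These results concern the sign of the gap in \eqref{mono}. Ref.~\cite{sdm} ends with a question about the Binomial gap as a function of $n$, which leads us to ask whether the gap itself decreases. That is the inequality
\begin{equation}
\label{main}
I(X_1;X_2\mid S_n)>c_n\triangleq\frac d2\log\frac{(n-1)^2}{n(n-2)},
\end{equation}
whose right side is the value of the left side for Gaussian summands. It makes sense for every law. If it holds from some $n$ onwards, then so does \eqref{mono}. The concavity of $H(S_n)$, due to Kaimanovich and Vershik \cite{kv}, says only that the left side is nonnegative.

In this paper, we prove \eqref{main} whenever $S_n$ is close enough to a Gaussian in a weak metric. The required closeness depends only on $d$ and on how far $X$ is from being Gaussian. In particular, \eqref{main} holds for all large $n$ for every non-Gaussian law with finite nonsingular covariance, whether discrete, absolutely continuous or singular.

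We then deduce the EPI for long sums of discrete random vectors with finite entropy and finite nonsingular covariance. For the Binomial distribution we show that the threshold for \eqref{main} has order $1+\omega(p)$. Lastly, we show that the relative entropy in Barron's theorem is eventually convex, under the hypotheses of that theorem alone.

The closest earlier results known to us are the expansions of Knessl for lattice laws and of Bobkov, Chistyakov and G\"otze \cite{bcg} for densities. They yield \eqref{main} for large $n$ if enough moments are finite, the number depending on the first nonzero cumulant beyond the second. Such an argument needs the entropy to within $o(n^{-2})$ at least, whereas under finite variance the relative entropy may decay arbitrarily slowly \cite{bcg}. Our proof estimates the second difference directly and uses no local limit theorem. A different concavity property, in the weights of two summands, fails even for laws arbitrarily close to a Gaussian \cite{luo}.

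\section{Second order inequality for the sum of IID}

All logarithms are natural. We measure the distance from the Gaussians by
\begin{equation}
\rho(X)\triangleq\inf_Z\,\sup_{\mathcal H}|\PP(X\in\mathcal H)-\PP(Z\in\mathcal H)|,
\end{equation}
where $Z$ ranges over nondegenerate Gaussian vectors and $\mathcal H$ over half-spaces. For $d=1$ the supremum is the Kolmogorov distance. Weak convergence to a nondegenerate Gaussian is uniform over half-spaces \cite{rao}. Thus $\rho(S_n)\to0$ if $X$ has finite nonsingular covariance, or more generally if affine images of $S_n$ converge to $N(0,\Id)$. Weak limits of Gaussians are Gaussian, so $\rho(X)>0$ for every non-Gaussian $X$.

We first record the link between \eqref{mono} and \eqref{main}. Let $H_k$ stand for $H(S_k)$ in the discrete case and for $h(S_k)$ in the continuous case, and let
\begin{equation}
\Lambda_k\triangleq H_{k+1}-H_k-\frac d2\log\frac{k+1}{k}.
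\end{equation}

\begin{lemma}
\label{identity}
If $H_{n-2},H_{n-1},H_n$ are finite, then $I(X_1;X_2\mid S_n)-c_n=\Lambda_{n-2}-\Lambda_{n-1}$.
\end{lemma}
\begin{proof}
By the chain rule and independence,
\[
I(X_1;S_n)+I(X_1;X_2\mid S_n)=I(X_1;S_n,X_2)=I(X_1;S_{n-1}).
\]
Now use $I(X_1;S_k)=H_k-H_{k-1}$.
\end{proof}

For finite measures, let $\Hel^2(P,Q)\triangleq\int(\sqrt{dP}-\sqrt{dQ})^2$. The next lemma is a form of the Donsker--Varadhan bound that keeps a remainder.

\begin{lemma}
\label{dv}
Let $P,Q$ be probability measures and let $\log g$ be bounded. Then
\begin{equation}
D(P\parallel Q)\geq\int\log g\,dP-\int(g-1)\,dQ+\Hel^2(P,gQ).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $P\ll Q$. Since $\log t\geq2-2/\sqrt t$,
\[
\int\log\frac{dP}{g\,dQ}\,dP\geq2-2\int\sqrt{g\,dP\,dQ}=\Hel^2(P,gQ)+1-\int g\,dQ.\qedhere
\]
\end{proof}

The remainder will be used through the following lemma.

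\begin{lemma}
\label{es}
Let $(\lambda_s)$ and $(\lambda'_s)$ be measurable families of measures on $\Rd$ with bounded total mass. Then
\begin{equation}
\E\,\Hel^2(\lambda_{S_n},\E\lambda_{S_n})\leq2n\,\E\,\Hel^2(\lambda_{S_n},\lambda'_{S_n-X_2}).
\end{equation}
\end{lemma}
\begin{proof}
For a Borel set $U$, put $\xi=\sqrt{\lambda_{S_n}(U)}$ and $\xi'=\sqrt{\lambda'_{S_n-X_2}(U)}$. The variable $\xi$ is nonnegative and symmetric in the summands, and $\xi'$ does not depend on $X_2$. The Efron--Stein inequality \cite{efron} gives
\[
\E\big(\xi-\sqrt{\E\xi^2}\big)^2\leq2\,\mathrm{Var}\,\xi\leq2n\,\E\,\mathrm{Var}(\xi\mid X_i,\ i\neq2)\leq2n\,\E(\xi-\xi')^2.
\]
Sum over the cells $U$ of a finite partition. Along refining partitions that generate the Borel sets, the Hellinger distance on the partition increases to the full one. Monotone convergence finishes the proof.
\end{proof}

We can now state the main theorem.

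\begin{theorem}
\label{thm}
For every $d\geq1$ and $\alpha>0$ there is an $\varepsilon=\varepsilon(d,\alpha)>0$ with the following property. If $X$ is a random vector in $\Rd$, $n\geq3$, $\rho(X)\geq\alpha$ and $\rho(S_n)\leq\varepsilon$, then
\begin{equation}
I(X_1;X_2\mid S_n)>\frac d2\log\frac{(n-1)^2}{n(n-2)}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

The idea is as follows. Given $S_n$, the summands are exchangeable with a fixed sum, so any two have correlation $-1/(n-1)$. In Lemma \ref{dv}, take for $g$ the density of a Gaussian pair with this correlation relative to the product of its marginals. The first term is then exactly $c_n$. The second term is a quadratic form in the deviation of the conditional law of $X_1$ from a Gaussian. After scaling, its kernel is close to $T(x\cdot y)$, where
\begin{equation}
T(z)\triangleq1-z+\frac{z^2}{2}-\e^{-z}.
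\end{equation}
This form has no fixed sign. But if the conditional law is the exponential tilt that a local limit theorem would predict, then averaging over $S_n$ replaces $T(z)$ by
\begin{equation}
\label{psd}
\e^zT(z)=\sum_{j\geq3}\binom{j-1}{2}\frac{z^j}{j!},
\end{equation}
which gives a nonnegative form. (The same coefficients occur in the Gaussian variance bound of Houdr\'e and Kagan \cite{hk}.) Lemma \ref{es} shows that any departure from the predicted tilt is paid for by the Hellinger remainder. Rare large summands are handled by changing $g$ on pairs of them.

\section{EPI for discrete random variables}

\begin{theorem}
\label{discrete}
Let $X$ be a discrete random vector in $\Rd$ with finite entropy and with an atom of mass at least $p_0>0$. Suppose that $\rho(S_n)\leq\varepsilon(d,p_0/2)$ for all $n\geq n_0$. Then $\Lambda_n$ is positive and strictly decreasing for $n\geq n_0$, and
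\begin{equation}
\label{epi}
\e^{2H(S_{m+n})/d}>\e^{2H(S_m)/d}+\e^{2H(S_n)/d}\qquad\forall\ m,n\geq n_0.
\end{equation}
Such an $n_0$ exists if $X$ has finite nonsingular covariance. If $d=1$ and $\beta\triangleq\E|X-\E X|^3/(\mathrm{Var}\,X)^{3/2}$ is finite, one may take $n_0=C(p_0)\beta^2$.
\end{theorem}
\begin{proof}
Comparing the open and closed half-spaces through the atom gives $\rho(X)\geq p_0/2$. By Theorem \ref{thm} and Lemma \ref{identity}, $\Lambda_n$ is strictly decreasing for $n\geq n_0$. Its limit is nonnegative because $H(S_{n+1})\geq H(S_n)$, so $\Lambda_n>0$.

Hence $y_n=\e^{2H(S_n)/d}/n$ is strictly increasing for $n\geq n_0$. As in Ref.~\cite{hv}, we get $(m+n)y_{m+n}>my_m+ny_n$, which is \eqref{epi}. The last two claims follow from the central limit theorem and the Berry--Esseen bound $\rho(S_n)\leq\beta/\sqrt n$.
\end{proof}

\subsection{The Binomial distribution}

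\begin{theorem}
Let $X$ have the law $B(1,p)$ with $0<p\leq1/2$. There is an absolute constant $C$ such that \eqref{main} holds for all $n\geq C[\omega(p)+4]$. It fails for $3\leq n\leq1/(2p)$.
\end{theorem}
\begin{proof}
Here $\rho(X)\geq1/4$ and $\beta^2\leq1/[p(1-p)]=\omega(p)+4$, which gives the first claim.

Given $S_n=k$ with $0<k<n$, the variables $X_1,X_2$ are binary with correlation $-1/(n-1)$. The $\chi^2$-divergence of their joint law from the product law is therefore $(n-1)^{-2}$, and this bounds their mutual information. For $k=0$ and $k=n$ the mutual information is zero. So if $np\leq1/2$, then
\[
I(X_1;X_2\mid S_n)\leq\frac{np}{(n-1)^2}\leq\frac{1}{2(n-1)^2}<c_n.\qedhere
\]
\end{proof}

Thus the hypothesis on $\rho(S_n)$ in Theorem \ref{thm} cannot be dropped, and the order $\beta^2$ of the threshold for \eqref{main} cannot be improved.

\section{Discussion and Conclusions}

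\subsection{Convexity of the non-Gaussianness}

For $Y$ with finite nonsingular covariance, let $D(Y)$ be its relative entropy from the Gaussian with the same mean and covariance. This is the non-Gaussianness of Tulino and Verd\'u \cite{tulino}, and \eqref{mono} says that $D(S_n)$ decreases.

\begin{theorem}
Let $X$ be a non-Gaussian random vector with finite nonsingular covariance, and suppose that $D(S_k)<\infty$ for some $k$. Then there is an $n_0$ such that $D(S_n)$ is strictly convex for $n\geq n_0$. In particular, for $n_0\leq j<n<l$,
\begin{equation}
\label{twosided}
\frac{D(S_n)-D(S_l)}{l-n}<h(S_n)-h(S_{n-1})-\frac d2\log\frac{n}{n-1}\leq\frac{D(S_j)-D(S_n)}{n-j}.
\end{equation}
\end{theorem}
\begin{proof}
For $n\geq k$ the entropy $h(S_n)$ is finite and $\Lambda_n=D(S_n)-D(S_{n+1})$. Since $\rho(X)>0$ and $\rho(S_n)\to0$, Theorem \ref{thm} and Lemma \ref{identity} show that $\Lambda_n$ is eventually strictly decreasing. The middle of \eqref{twosided} is $\Lambda_{n-1}$. The two sides are the averages of $\Lambda_n,\ldots,\Lambda_{l-1}$ and of $\Lambda_j,\ldots,\Lambda_{n-1}$.
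\end{proof}

\subsection{Conclusions}

The gap in the monotonicity of entropy eventually decreases for every non-Gaussian law in the Gaussian domain of attraction whose entropies are finite. One argument covers the discrete and continuous cases.

The constant $\varepsilon(d,\alpha)$ is not explicit, and we have not shown that it can be chosen independently of $\alpha$. We also leave open whether \eqref{main}, with equality allowed, holds for all $n\geq3$ for every law with a density.

\appendix

\section{Proof of Theorem \ref{thm}}
\label{app}

\subsection{Normalization}

Suppose that the theorem fails for some $d$ and $\alpha$. Then there is a sequence of pairs $(X,n)$ with
\begin{equation}
\label{contra}
\rho(X)\geq\alpha,\qquad\rho(S_n)\to0,\qquad I(X_1;X_2\mid S_n)\leq c_n.
\end{equation}
All limits are along this sequence, and we freely discard finitely many of its terms.

The quantities in \eqref{contra} are invariant under invertible affine maps, so we may assume that $S_n$ converges in law to $N(0,\Id)$. If $n$ were constant along a subsequence, taking continuous $n$th roots of characteristic functions would give $\rho(X)\to0$ there. Hence $n\to\infty$. The classical criterion for Gaussian convergence of IID triangular arrays \cite[Ch.~15]{kall} then gives
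\[
n\PP(|X|>t)\to0\quad\forall\ t>0,\qquad n\E[X;|X|\leq1]\to0,\qquad n\E[XX^{\top};|X|\leq1]\to\Id.
\]

Let $\cE=\{|X|>1\}$, and let $x_0$ and $\Sigma/n$ be the mean and covariance of $X\one_{\cE^c}$. Put
\[
Y=\Sigma^{-1/2}(X-x_0),\qquad Y^\circ=\Sigma^{-1/2}(X\one_{\cE^c}-x_0).
\]
Then $Y^\circ$ has mean zero and covariance $\Id/n$, $|Y^\circ|\leq2$, and $n\E|Y^\circ|^3\to0$. Off $\cE$ we have $Y=Y^\circ$. On $\cE$ we have $|Y|\geq1/2$ and $|Y^\circ|\leq1/n$.

Write $\gamma_t$ for the law $N(0,t\,\Id)$ and for its density. By the method of moments, there are $K_0\geq3$ and $c_0>0$ such that a law whose moments up to order $K_0$ are within $c_0$ of those of $\gamma_1$ is within $\alpha/2$ of $\gamma_1$ on all half-spaces. The law of $\sqrt n\,Y^\circ$ is not that close, since $\PP(\cE)\to0$. Let $K=2K_0$ and, with $\iota$ a multi-index,
\begin{equation}
\delta\triangleq n\PP(\cE)+\sum_{3\leq|\iota|\leq K}n\Big|\E(Y^\circ)^\iota-\int x^\iota\,d\gamma_{1/n}\Big|.
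\end{equation}
Then $\delta\geq c_0n^{1-K_0/2}$. Altogether,
\begin{equation}
\label{poly}
\delta\to0,\qquad n^{1-K/2}=o(\delta),\qquad n^{-1/2}\leq\delta^{1/K}.
\end{equation}

We use a large constant $L\geq2$, chosen at the very end, and the scales
\begin{equation}
R=\big(\log(1/\delta)\big)^{2/3},\qquad\kappa=\delta^{1/(100K^2)},\qquad\delta_1=\delta\kappa^{-K}=\delta^{1-1/(100K)}\leq\delta^{0.998}.
\end{equation}
Positive constants $c,C$ depend only on $d$ and $K$. Constants $C_L$ and terms $o(\cdot)$ may also depend on $L$. We write
\[
f_1\preceq f_2\qquad\text{if}\qquad|f_1|\leq\e^{C_LR}f_2.
\]
Since $\e^{C_LR}=\delta^{-o(1)}$, this factor is beaten by any fixed positive power of $\delta$, $\kappa$ or $1/n$. A quantity is \emph{negligible} if it is $O(\delta^j)$ for every $j$. Examples are $\e^{C_LR-cR^2}$ and $n^C\e^{-\sqrt n}$.

Let $Y_1,\ldots,Y_n$ be IID copies of $Y$. Put $S=\sum_iY_i$, $W=S-Y_1$ and $S'=S-Y_2$, and let $m$ be $n$ times the law of $Y$. We sort the summands by the sets
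\[
A=\{|x|\leq\kappa\},\qquad A'=\{\kappa<|x|\leq L\},\qquad F=\{|x|>L\},\qquad B=A'\cup F.
\]

\begin{lemma}
\label{compare}
(a) Suppose that $|f|\leq M$, and that $|f(x)-p(x)|\leq M|x|^K$ for $|x|\leq2$, where $p$ is a polynomial of degree less than $K$ with coefficients bounded by $M$. Then
\[
\Big|\int f\,d(m-n\gamma_{1/n})\Big|\leq CM\delta.
\]
Also $m(|x|>t)\leq C\delta t^{-K}$ for $t\leq1$, so that $m(B)\leq C\delta_1$.

(b) For $t\geq0$, both $\PP(|S|>t)$ and $\PP(|W|>t)$ are at most $C\e^{-t^2/4}+C\delta$. If $|f|\leq M$, and the derivatives of $f$ up to order $K$ are bounded by $M$ for $|x|\leq R/2$, then
\[
\Big|\E f(S)-\int f\,d\gamma_1\Big|+\Big|\E f(W)-\int f\,d\gamma_{1-1/n}\Big|\leq CM\delta.
\]

(c) The sum $S^A=\sum_iY_i\one_A(Y_i)$ has bounded fourth moment, and $\PP(|S^A|>R/2)$ is negligible.
\end{lemma}
\begin{proof}
(a) Replacing $Y$ by $Y^\circ$ costs at most $2M\delta$. The polynomial $p$ contributes at most $CM\delta$. We have $|f-p|\leq CM|x|^K$ everywhere. As $K$ is even, \eqref{poly} gives $n\E|Y^\circ|^K+n\int|x|^Kd\gamma_{1/n}\leq C\delta$. This bounds the remainder, and Markov's inequality gives the tail bound.

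(b) If the derivative bounds hold on all of $\Rd$, replace the summands by Gaussians one at a time, as in Lindeberg's method. By (a), each step costs $CM\delta/n$. Smooth approximations of indicators give the tail bound. The general case follows on multiplying $f$ by a smooth cutoff that equals one for $|x|\leq R/4$.

(c) By (a), $S^A$ has mean $O(\delta_1)$ and bounded variance. Its terms are bounded by $\kappa$, and $\kappa R\to0$. Apply Bernstein's inequality to each coordinate.
\end{proof}

\subsection{Conditioning on the sum}

Let $P_s$ be the law of $(Y_1,Y_2)$ given $S=s$, and let $\mu_s$ be its marginal. Put $m_s=n\mu_s$ and $\psi(s)=D(P_s\parallel\mu_s\otimes\mu_s)$. Inside expectations and probabilities, functions of $s$ are evaluated at $S$. Thus \eqref{contra} says that $\E\psi\leq c_n$. Define
\[
b(s)=m_s(B),\qquad\pi(s)=n^2P_s(B\times B).
\]
By independence, $\E\pi=m(B)^2\leq C\delta_1^2$.

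Let $\Pi_t$ be the radial projection onto the ball of radius $t$, and let $s^*=\Pi_Rs$. We replace the summands by bounded ones through the map
\[
u(x)=u_s(x)=\begin{cases}x,&x\in A,\\ \Pi_{3R}(x-s+s^*),&x\in B.\end{cases}
\]
For $|s|\leq R$ this is just $\Pi_{3R}$. The new summands nearly add up to $s^*$. With $\xi=\sum_iu_S(Y_i)-S^*$, put
\[
a(s)=\E[\xi\mid S=s],\qquad w(s)=\E[|\xi|^2\mid S=s]\geq|a(s)|^2.
\]

\begin{lemma}
\label{sumrule}
Up to negligible additive terms, uniformly over Borel sets $U$,
\begin{gather}
\label{w1}
\E[w;S\in U]\preceq\E[\pi;S\in U],\qquad\E[w;|S|\leq R]\preceq\delta_1\,m(|x|>3R),\\
\label{w2}
\PP(|S|>R/2)\leq\PP(b\geq1/2).
\end{gather}
\end{lemma}
\begin{proof}
Let $J$ be the number of summands in $B$. It has bounded moments, and $|\xi|\leq|S^A|+R+3RJ$. By Lemma \ref{compare}(c) and Cauchy--Schwarz, we may restrict to $|S^A|\leq R/2$.

If $J=0$, then $\xi=0$. If $J=1$, the summand in $B$ is mapped to $S^*-S^A$, and again $\xi=0$. Hence $|\xi|^2\leq CR^2J(J-1)$, which gives the first bound.

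If $|S|\leq R$, then $\xi=0$ unless some $|Y_i|>3R$. In that case $J(J-1)=J_i(J_i+1)$, where $J_i$ counts the other summands in $B$. This product is independent of $Y_i$ and has mean $O(\delta_1)$, which gives the second bound.

Finally, $b(s)<1/2$ implies $\PP(J=0\mid S=s)\geq1/2$. Therefore $\PP(|S|>R/2,\ b<1/2)\leq2\PP(|S^A|>R/2)$.
\end{proof}

Let $\tau=1-1/n$. The tilt predicted by Gaussian summands is
\begin{equation}
\label{omega}
\omega_s(x)=\frac{\gamma_\tau(s^*-x)}{\gamma_1(s^*)}=\tau^{-d/2}\exp\Big[\frac1\tau\Big(s^*\cdot x-\frac{|x|^2}{2}-\frac{|s^*|^2}{2n}\Big)\Big].
\end{equation}
Note that $\omega_s\gamma_{1/n}=N(s^*/n,\tau\,\Id/n)$. We measure the departure from this prediction by
\[
\Delta_U(s)=\int_U|x|^2\,d|m_s-\omega_sm|\quad(U=A,A'),\qquad D_A=\E\min(1,\Delta_A^2),
\]
and we abbreviate $N=\Delta_A+|a|+\delta_1$.

Call $s$ \emph{good} if $\Delta_A\leq1/4$, $|a|\leq1$ and $b\leq2d$, and \emph{bad} otherwise. Given $S=s$, the vector $u(Y_1)$ has mean $(s^*+a)/n$ and covariance $V/n$, where
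\begin{equation}
\label{V}
V=\int uu^{\top}dm_s-\frac1n(s^*+a)(s^*+a)^{\top}.
\end{equation}
Let $s$ be good, and apply Lemma \ref{compare}(a) to $xx^{\top}\omega_s\one_A$. This shows that the operator norm of $V-\tau\,\Id-\int_Buu^{\top}dm_s$ is at most $\Delta_A$ plus a term $\preceq\delta_1+|a|/n$. Hence
\begin{equation}
\label{Vbound}
\tfrac12\Id\leq V\leq CR^2\,\Id,\qquad v\triangleq\|V-\tau\,\Id\|+|a|\preceq N+b.
\end{equation}
For bad $s$ put $v=1$. Then for every $s$,
\begin{equation}
\label{vall}
v^2\preceq\min(1,\Delta_A^2)+w+b^2+\delta_1^2.
\end{equation}

For good $s$, let $G_s$ be $n$ times the restriction to $A$ of $N((s^*+a)/n,V/n)$. Put
\[
G^0_s=n\omega_s\gamma_{1/n}\one_A,\qquad\sigma_s=m_s-G_s.
\]
A Gaussian with mean $O(R/n)$ and covariance $O(R^2/n)$ has mass $O(\e^{-\sqrt n})$ outside $A$. Restricting such Gaussians to $A$ causes errors $O(n^C\e^{-\sqrt n})$ below. These are smaller than all other error terms, and we omit them. With this convention, $\sigma_s$ annihilates every polynomial in $u$ of degree at most two.

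Call a function \emph{regular} if it is $\preceq1$ on $\Rd$ and agrees on $A$ with a function on the unit ball whose derivatives up to order $K$ are $\preceq1$. Call it \emph{flat} if, in addition, its Taylor polynomial of degree two at the origin vanishes. For a kernel in two variables, we require this in each variable, with the same bounds for mixed derivatives.

\begin{lemma}
\label{regular}
Let $s$ be good. If $f$ is flat, then
\begin{equation}
\label{flat}
\int f\,d(G_s-G_s^0)\preceq\frac{N+b}{\sqrt n},\qquad\int_Af\,d\sigma_s\preceq N+\frac{b}{\sqrt n}.
\end{equation}
If $f$ is regular, then $\int f\,d\sigma_s\preceq N+b$.
\end{lemma}
\begin{proof}
Let $f$ be flat, and extend it smoothly from $A$ with support in the unit ball. Interpolate linearly between the means and covariances of the two Gaussians. The derivative of $n\E f$ along this path is
\[
a\cdot\E\nabla f+\tfrac12\mathrm{tr}\big[(V-\tau\,\Id)\,\E\nabla^2f\big].
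\]
Here $\nabla f$ and $\nabla^2f$ are $\preceq|x|$, and $\E|x|\preceq n^{-1/2}$. With \eqref{Vbound}, this gives the first bound.

For the second, replacing $m_s$ by $\omega_sm$ on $A$ costs $\preceq\Delta_A$. Replacing $\omega_sm$ by $G^0_s$ on $A$ costs $\preceq\delta_1$, by Lemma \ref{compare}(a).

If $f$ is regular with quadratic Taylor polynomial $p$, then $f-p\circ u$ is flat and $\sigma_s$ annihilates $p\circ u$. The set $B$ contributes $\preceq b$.
\end{proof}

For kernels we apply this lemma in each variable in turn.

\subsection{The test kernel}

For good $s$, write $\bar x=u(x)-(s^*+a)/n$ and define the Mehler kernel $M=M_s$ by
\begin{equation}
\label{mehler}
\log M(x,y)=c_n-\frac{n-1}{n-2}\,\bar x^{\top}V^{-1}\bar y-\frac{\bar x^{\top}V^{-1}\bar x+\bar y^{\top}V^{-1}\bar y}{2(n-2)}.
\end{equation}
In the variables $u(x),u(y)$, it is the density of a Gaussian pair with correlation $-1/(n-1)$ relative to the product of its marginals $N((s^*+a)/n,V/n)$. For bad $s$ put $M=1$.

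For each $s$ we choose a set $O\subset B\times B$ in one of two ways. The \emph{coarse} choice is $O=B\times B$. The \emph{fine} choice, allowed only for good $s$ with $|s|\leq R$, is
\[
O=\{(x,y):\ \max(|x|,|y|)>L,\ |u(x)|\,|u(y)|>1\}.
\]
This set lies in $B\times B$ because $3R\kappa<1$. Put
\[
g=M\one_{O^c}+\tfrac14\one_O,\qquad r(s)=n^2\,\Hel^2(P_s,g\,\mu_s\otimes\mu_s).
\]
For good $s$, let $z=u(x)^{\top}V^{-1}u(y)$ and
\begin{equation}
k_V(x,y)=1-z+\frac{z^2}{2}-\e^{-z}\one_{O^c}-\tfrac14\one_O.
\end{equation}
Off $O$ we have $|z|\leq2L^2$ and $k_V=T(z)$. On $O$ we have $k_V\geq1/4$. The kernel $k_V$ is flat.

\begin{lemma}
\label{pointwise}
For good $s$ and either choice of $O$,
\begin{multline}
\label{pw}
n^2(\psi-c_n)\geq r+\iint k_V\,d\sigma_s\,d\sigma_s-Cw\\
-Cn^2\int_O\big(1+|u(x)||u(y)|\big)\,dP_s-\e^{C_LR}\frac{(N+b)^2}{n}.
\end{multline}
For every $s$ and the coarse choice,
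\begin{equation}
\label{coarse}
n^2(\psi-c_n)\geq r+\frac{b^2}{5}-\e^{C_LR}\big[\min(1,\Delta_A^2)+w+\pi+\delta_1^2\big].
\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{dv} gives
\begin{equation}
\label{dv2}
n^2\psi\geq r+n^2\int\log g\,dP_s-\iint(g-1)\,dm_s\,dm_s.
\end{equation}
Let $s$ be good. By exchangeability, $\Cov(\xi\mid s)=V+n(n-1)\int\bar x\bar y^{\top}dP_s$. Substituting in \eqref{mehler},
\[
\int\log M\,dP_s=c_n-\frac{\mathrm{tr}[V^{-1}\Cov(\xi\mid s)]}{n(n-2)}\geq c_n-\frac{Cw}{n^2}.
\]
Also $\log M=-z+q/n$, where $q$ is a quadratic polynomial in $(u(x),u(y))$ with coefficients $\preceq1$. So passing from $\log M$ to $\log g$ costs at most the integral over $O$ in \eqref{pw}.

For each $x$, the integral of $g(x,\cdot)-1$ against $G_s$ vanishes, because $g=M$ there and $M$ is a density relative to its marginals. We may therefore replace $m_s$ by $\sigma_s$ in the last term of \eqref{dv2}. As $\sigma_s$ annihilates quadratics in $u$, that term equals
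\[
\iint\Big(1-z+\frac{z^2}{2}-g\Big)\,d\sigma_s\,d\sigma_s.
\]
This kernel differs from $k_V$ by $1/n$ times a regular kernel. Lemma \ref{regular} gives \eqref{pw}.

With the coarse choice, $B\times B$ contributes at least $b^2/4$ to the double integral in \eqref{pw}. By \eqref{flat}, the rest is $\preceq(N+b/\sqrt n)(N+b)$. The arithmetic-geometric mean inequality gives \eqref{coarse} for good $s$.

For bad $s$, \eqref{dv2} reads $n^2\psi\geq r+\frac34b^2-\pi\log4$, while $n^2c_n\leq d$. Either $b>2d$, in which case $d\leq b^2/4$, or $\min(1,\Delta_A^2)+w\geq1/16$. Both cases give \eqref{coarse}.
\end{proof}

\subsection{Fluctuations of the conditional law}

The next lemma takes the place of a local limit theorem. The small factor $\kappa^2$ in it lets us absorb the error $D_A$.

\begin{lemma}
\label{fluct}
For any measurable choice of the sets $O$,
\begin{equation}
\label{fl1}
D_A\preceq\kappa^2\big[\E r+\E v^2+\PP(b\geq1/2)+\delta^2\big].
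\end{equation}
With the coarse choice for all $s$,
\begin{equation}
\label{fl2}
\E[\Delta_{A'}^2;\,b\leq\delta^{1/4}]\preceq\delta^{1/4}\big[\E r+\E v^2+\E b^2+\delta^2\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $(U,\ell)$ be $(A,\kappa)$ or $(A',1)$. Put $\br x=|x|+1/n$ on $A$ and $\br x=1$ on $B$. Let $m'_t$ be $n$ times the law of $Y_1$ given $S'=t$, and let
\[
\omega'_t(x)=\frac{\gamma_{1-2/n}(t^*-x)}{\gamma_\tau(t^*)}.
\]
Since $Y_2$ is independent of $(Y_1,S')$, disintegration over $Y_2$ gives
\begin{equation}
\label{rid}
\E r=n\,\E\,\Hel^2\big(m'_{S'},\,g(\cdot,Y_2)m_S\big).
\end{equation}
We apply Lemma \ref{es} to the first two of the measures
\[
\lambda_s=\frac{|x|^2\one_U}{\omega_s}\,m_s,\qquad\lambda'_t=\frac{|x|^2\one_U}{\omega'_t}\,m'_t,\qquad\lambda=|x|^2\one_U\,m.
\]
On $U$, the functions $\omega_s,\omega'_t$ and their reciprocals are $\preceq1$.

\emph{The mean.} The density of $\E\lambda_S$ with respect to $\lambda$ is $\E[1/\omega_{W+x}(x)]$. If $W$ had the law $\gamma_\tau$, this would be $1$, up to a negligible error caused by $\Pi_R$. By \eqref{omega}, Lemma \ref{compare}(b) applies to $t\mapsto1/\omega_{t+x}(x)-1$ with a bound $\preceq\ell$. As $\lambda$ has bounded mass,
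\[
\Hel^2(\E\lambda_S,\lambda)\preceq\ell^2\delta^2.
\]

\emph{The increments.} Put $g^0(x,y)=\omega'_{s-y}(x)/\omega_s(x)$. The triangle inequality and \eqref{rid} give
\begin{equation}
\label{dir}
n\,\E\,\Hel^2(\lambda_S,\lambda'_{S'})\preceq\ell^2\,\E r+\E\iint_{x\in U}|x|^2\big(\sqrt g-\sqrt{g^0}\big)^2\,dm_S\,dm_S.
\end{equation}
From the explicit formulas, and because $\Pi_R$ is $1$-Lipschitz, both $g-1$ and $g^0-1$ are $\preceq\br x\br y$ for $x\in U$.

A better bound holds if $s$ is good, $|s|\leq R$, $|s-y|\leq R$ and $(x,y)\notin O$. Then $g^0$ is exactly the kernel \eqref{mehler} with $V=\tau\,\Id$ and $a=0$. Hence $\sqrt g-\sqrt{g^0}\preceq v\br x\br y$. This also holds for bad $s$, where $v=1$. Pairs in $O$ occur only when $U=A'$, and they contribute $\preceq\E b^2$ to \eqref{dir}.

Let $Q(s)=\int\br x^2dm_s=\E[\sum_i\br{Y_i}^2\mid S=s]$. By Jensen's inequality and independence, $\E\,\e^Q\leq C$. So the set $\{Q>R^2\}$ makes a negligible contribution to \eqref{dir}. On $U$ we have $|x|^2\br x^2\preceq\ell^2\br x^2$. Up to a negligible term, the last term of \eqref{dir} is therefore
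\[
\preceq\ell^2\Big(\E v^2+\PP(|S|>R)+n\,\E\big[\br{Y_2}^2;\,|S'|>R\big]\Big)+\one_{\{U=A'\}}\E b^2.
\]
By independence, the third term in the parentheses is at most $C\PP(|S'|>R)\leq2C\PP(|S|>R/2)$. Using \eqref{w2} and Lemma \ref{es}, we arrive at
\begin{equation}
\label{hel}
\E\,\Hel^2(\lambda_S,\lambda)\preceq\ell^2\big[\E r+\E v^2+\PP(b\geq1/2)+\delta^2\big]+\one_{\{U=A'\}}\E b^2.
\end{equation}

Finally, Cauchy--Schwarz gives $\Delta_U^2\preceq\Hel^2(\lambda_s,\lambda)\,[\lambda_s(U)+\lambda(U)]$. For $U=A$ the bracket is at most $C+2\Hel^2(\lambda_s,\lambda)$, so $\min(1,\Delta_A^2)\preceq\Hel^2(\lambda_s,\lambda)$. For $U=A'$ the bracket is $\preceq b+\delta_1$. Thus \eqref{hel} implies both claims.
\end{proof}

\subsection{A first estimate}

Use the coarse choice for all $s$. By \eqref{w1}, $\E w\preceq\delta_1^2$. Insert \eqref{vall} in \eqref{fl1} and absorb the term $D_A$ on the right. This gives
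\[
D_A\preceq\kappa^2(\E r+\E b^2+\delta_1^2).
\]
Now average \eqref{coarse} and use $\E\psi\leq c_n$. All terms are finite and $\kappa^2\e^{C_LR}\to0$, so
\begin{equation}
\label{apriori}
\E r+\E b^2+D_A+\E v^2\preceq\delta_1^2.
\end{equation}

Define the set of typical sums
\[
\cT=\{s:\ |s|\leq R,\ b+\Delta_A+|a|\leq\delta^{1/4}\}.
\]
All its points are good. We write $\E[\,\cdot\,;\cT]$ for $\E[\,\cdot\,;S\in\cT]$.

\begin{lemma}
\label{typical}
We have
\begin{gather*}
\PP(S\notin\cT)\leq\delta^{1.4},\qquad\E[b;\cT^c]\leq\delta^{1.6},\\
\E[\Delta_{A'}^2;\cT]+\E[\pi;\cT^c]+\E w\leq\delta^{2.05}.
\end{gather*}
\end{lemma}
\begin{proof}
Markov's inequality, \eqref{w2} and \eqref{apriori} give $\PP(S\notin\cT)\preceq\delta_1^2\delta^{-1/2}$. Cauchy--Schwarz gives the second bound, and \eqref{fl2} gives $\E[\Delta_{A'}^2;\cT]\preceq\delta_1^2\delta^{1/4}$.

To bound the pairs, let $b'=m'_{S'}(B)$ and $t=\delta^{0.9}$. Since $Y_2$ is independent of $(Y_1,S')$,
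\[
\E[\pi;\cT^c]=n\,\E[b';\,Y_2\in B,\ S\notin\cT]\leq t\,\E[b;\cT^c]+m(B)\,\E[b';\,b'>t].
\]
If $Y_2\in A$, then $g(\cdot,Y_2)\leq2$. If moreover $b'\geq8b$, then the squared Hellinger distance in \eqref{rid} is at least $(\sqrt{b'}-\sqrt{2b})^2\geq b'/4$. The event $Y_2\in A$ is independent of $b'$ and has probability at least $1/2$. Therefore
\[
\E[b';\,b'>t]\leq\frac8n\E r+16\,\E[b;\,b>t/8]\preceq\frac{\delta_1^2}{t}.
\]
It follows that $\E[\pi;\cT^c]\preceq\delta^{2.5}+\delta_1^3\delta^{-0.9}\preceq\delta^{2.09}$. By \eqref{w1}, the same bound holds for $\E[w;\cT^c]$.

Since $\PP(|W|\leq2R)\geq1/2$, Lemma \ref{compare}(b) and Cauchy--Schwarz give
\[
m(|x|>3R)\leq2\,\E[b;|S|>R]\preceq\delta_1\delta^{1/2}.
\]
Hence $\E[w;\cT]\preceq\delta_1^2\delta^{1/2}$, again by \eqref{w1}.
\end{proof}

\subsection{The final estimate}

Now use the fine choice on $\cT$ and the coarse choice elsewhere, and let $r$ refer to this choice. Put $b_F(s)=m_s(F)$, $\Delta=\Delta_A+\Delta_{A'}$ and
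\[
\cZ=\E r+\E[b_F^2;\cT]+\E[b^2;\cT^c]+\delta^2.
\]
We shall show that $n^2(\E\psi-c_n)\geq c\,\cZ$ if $L$ is large.

Let $\sigma=m\one_{\{|x|\leq L\}}-n\gamma_{1/n}\one_A$, which does not depend on $s$. For $s\in\cT$ we have $u=\Pi_{3R}$ and
\begin{equation}
\label{split}
m_s-G_s^0=\omega_s\sigma+m_s\one_F+\zeta_s,
\end{equation}
where $\zeta_s=(m_s-\omega_sm)\one_{\{|x|\leq L\}}$ satisfies $\int|x|^2d|\zeta_s|=\Delta$.

By \eqref{V}, \eqref{split} and Lemma \ref{compare}(a), we have $v\preceq\delta+b_F+\Delta+|a|$ on $\cT$. Using \eqref{vall} off $\cT$, together with Lemma \ref{typical}, we get $\E v^2\preceq\cZ+D_A$. Also $\PP(b\geq1/2)\leq4\cZ$. Hence \eqref{fl1} and Lemma \ref{typical} give
\begin{equation}
\label{dev}
D_A+\E[\Delta^2;\cT]\preceq\kappa^2\cZ.
\end{equation}

On $\cT$, let $k$ be the kernel $k_V$ with $V$ replaced by $\Id$. Since $\|V-\Id\|\preceq\delta^{1/4}+1/n$ there, Lemma \ref{regular} lets us replace $k_V$ by $k$, and $G_s$ by $G^0_s$, in \eqref{pw}. The cost is $\preceq(\delta^{1/4}+n^{-1/2})(N+b)^2$. By \eqref{poly} and \eqref{apriori}, its expectation over $\cT$ is $\preceq\delta^{1/K}\delta_1^2$, which is $o(\delta^2)$.

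Average \eqref{pw} over $\cT$ and \eqref{coarse} over $\cT^c$, and note that $n^2\E P_S=m\otimes m$. With Lemma \ref{typical} and \eqref{dev}, we obtain
\begin{multline}
\label{master}
n^2(\E\psi-c_n)\geq\E r+\tfrac15\E[b^2;\cT^c]+\E\Big[\iint k\,d(m_S-G^0_S)^{\otimes2};\cT\Big]\\
-C\iint_O|u(x)||u(y)|\,dm\,dm-o(\cZ),
\end{multline}
where $O$ is the fine set. We expand the quadratic form by \eqref{split}. Several terms will be bounded using
\[
\Gamma=\int_F\e^{C_1|u(x)|}\,dm(x),
\]
where $C_1$ is a large constant that depends only on $d$ and $K$.

\emph{Terms containing $\zeta_s$.} We have $|k(x,y)|\leq C_L|u(x)|^2|u(y)|^2$. For $|x|\leq L$, Lemma \ref{compare}(a) gives $\int k(x,y)\omega_s(y)\,d\sigma(y)\preceq\delta|x|^2$. These terms are therefore $\preceq\Delta(\Delta+b_F+\delta)$. By \eqref{dev} and Cauchy--Schwarz, they contribute $o(\cZ)$.

\emph{The term $F\times F$.} This set lies in $O$, so it contributes at least $\frac14\E[b_F^2;\cT]$.

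\emph{The cross term between $F$ and $\omega_s\sigma$.} Fix $x\in F$. The range $|y|>2$ contributes a nonnegative amount, since $\sigma\geq0$ and $(x,y)\in O$ there.

For $|y|\leq2$, the function $k(x,y)$ differs from the Taylor polynomial of degree $K-1$ of $T(u(x)\cdot y)$ by at most $C|u(x)|^K|y|^K$. This is Taylor's theorem when $|u(x)||y|\leq1$. Otherwise, both functions obey this bound. So Lemma \ref{compare}(a) applies to $k(x,\cdot)\omega_s\one_{\{|y|\leq2\}}$ and gives
\[
\int k(x,y)\omega_s(y)\,d\sigma(y)\geq-C\delta\,|u(x)|^K\e^{C|s|},
\]
with constants independent of $L$.

On $\cT$ we have $|S|\leq|u(Y_1)|+\min(|W|,R)$. By Lemma \ref{compare}(b), $\E\,\e^{C\min(|W|,R)}$ is bounded. As $Y_1$ and $W$ are independent, the cross term contributes at least $-C\delta\Gamma$.

\emph{The integral over $O$ in \eqref{master}.} For $x\in F$, Lemma \ref{compare}(a) gives
\[
\int_{|u(y)|>1/|u(x)|}|u(y)|\,dm(y)\leq CL\delta|u(x)|^K+\Gamma.
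\]
Since $L\leq|u(x)|$, the integral over $O$ is at most $C\Gamma(\delta+\Gamma)$.

\emph{The main term.} This is $\iint T(x\cdot y)\,\omega_s(x)\omega_s(y)\,d\sigma\,d\sigma$. Apply Lemma \ref{compare}(a) in each variable. By \eqref{omega}, the main term differs by $\preceq\delta^2/n$ from
\[
\Phi(s)=\iint T(x\cdot y)\,\e^{s\cdot(x+y)-(|x|^2+|y|^2)/2}\,d\sigma(x)\,d\sigma(y).
\]
Moreover, $\Phi$ and its derivatives up to order $K$ are bounded by $C_L\delta^2\e^{C_L|s|}$. Lemma \ref{compare}(b), applied to $\Phi\one_{\{|s|\leq R\}}$, and Lemma \ref{typical} show that $\E[\Phi;\cT]=\int\Phi\,d\gamma_1+o(\delta^2)$. By \eqref{psd},
\begin{equation}
\label{positive}
\int\Phi\,d\gamma_1=\iint\e^{x\cdot y}T(x\cdot y)\,d\sigma\,d\sigma=\sum_{j\geq3}\frac{1}{j!}\binom{j-1}{2}\Big\|\int x^{\otimes j}d\sigma\Big\|^2.
\end{equation}

To compare this with $\delta$, let $\eta=n\E[|Y|^K;\,\cE,\ |Y|\leq L]$. By \eqref{poly}, $\eta\leq\int|x|^Kd\sigma+o(\delta)$. Since $|Y|\geq1/2$ on $\cE$, we have $n\PP(\cE)\leq2^K\eta+\Gamma$. For the same reason, the term with index $\iota$ in the definition of $\delta$ is at most $|\int x^\iota d\sigma|+2^K\eta+o(\delta)$. Therefore
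\[
\delta\leq C\sum_{3\leq|\iota|\leq K}\Big|\int x^\iota\,d\sigma\Big|+C\Gamma,
\]
and \eqref{positive} is at least $c\,\delta^2-C\Gamma^2$.

Collecting these estimates in \eqref{master}, we get
\begin{equation}
\label{final}
n^2(\E\psi-c_n)\geq c\,\cZ-C\,\Gamma(\delta+\Gamma)-o(\cZ),
\end{equation}
with $c$ and $C$ independent of $L$.

It remains to bound $\Gamma$. Take $L$ so large that $\PP(|W|\leq L/2)\geq1/2$. For $t\geq L$, independence, Cauchy--Schwarz and Lemmas \ref{compare}(b) and \ref{typical} give
\[
m(|x|>t)\leq2\,\E[b_F;\,|S|>t/2]\leq C\sqrt{\cZ}\,\big(\e^{-t^2/32}+\delta^{1/2}\big)+2\delta^{1.6}.
\]
Multiply by $\e^{C_1(t+1)}$ and sum over the values $t=L,L+1,\ldots$ below $3R$. Since $\delta\leq\sqrt{\cZ}$, this yields
\[
\Gamma\leq\big(\theta_L+o(1)\big)\sqrt{\cZ},\qquad\theta_L=C\sum_{j\geq0}\e^{C_1(L+j+1)-(L+j)^2/32}.
\]
We have $\theta_L\to0$ as $L\to\infty$. For a large fixed $L$, the right side of \eqref{final} is thus eventually at least $c\,\cZ/2>0$. This contradicts \eqref{contra} and proves Theorem \ref{thm}. \qed

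\end{document}
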